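# Necessary and sufficient conditions for the second order expansion of the value function in semilinear parabolic control

Claude

*Autonomous unpublished manuscript*

**Abstract:** We perturb a bounded initial datum in a tracking problem with positive control cost, governed by a semilinear parabolic equation with a globally Lipschitz $C^2$ nonlinearity. For polyhedric control constraints that are stable under concatenation in time, the optimal value has a second order expansion with linear first order term if and only if the optimal control is unique and satisfies the second order sufficient condition. Finitely many perturbation directions decide which case occurs. The expansion is uniform in $H^{-1}(\Omega)$, provided that it includes an initial layer term, which in general cannot be omitted. Under additional hypotheses we also obtain expansions that assume no second order condition.

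**Keywords:** optimal control, value function, second order optimality conditions, sensitivity analysis, backward uniqueness.

## 1. Introduction and assumptions

The initial state of a controlled diffusion process usually comes from measurements, whose error may be small on average without being small pointwise. Sensitivity analysis describes how the optimal cost responds to this error. For nonconvex problems the description normally rests on a second order sufficient condition that is hard to check. It is therefore natural to ask whether this condition is needed, and how rough the error may be.

Bergounioux & Merabet (2000, Theorem 5.3), following Bonnans (1998), expand the optimal value of a semilinear parabolic problem to second order. They assume polyhedric constraints and the second order sufficient condition, and their perturbations converge weakly in $W^{1,p}_0(\Omega)$, $p>N$. Malanowski (2002) obtains a uniform expansion under a coercivity condition, and Christof & Wachsmuth (2020) replace polyhedricity by second order epi-differentiability. Stability with respect to the initial datum is proved by Casas & Tröltzsch (2022). First order differentiability of the value function is proved by Kunisch & Priyasad (2021), Domínguez Corella, Jork & Volkwein (2024) and Casas, Kunisch & Tröltzsch (preprint). These results assume second order conditions, growth conditions or small data. Some of them cover infinite horizons or zero control cost, which we do not treat.

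Converse statements are known in other settings. Malanowski & Tröltzsch (1999) show that their conditions for Lipschitz stability are necessary when the data depend strongly enough on the parameter. An initial datum is a much poorer parameter, since it acts at a single instant. For ordinary differential equations with a smooth Hamiltonian, conjugate point theory gives smoothness of the value function near points with a proximal subgradient and along optimal trajectories (Cannarsa & Sinestrari, 2004; Cannarsa & Frankowska, 2013). Briani & Cardaliaguet (2018) and Cardaliaguet & Souganidis (2023) carried part of that theory to unconstrained mean field control, using uniqueness of Lions–Malgrange type for the optimality system. We borrow this idea. Under general convex constraints, however, there need not be a linearized optimality system. We replace it by an inequality obtained by cutting controls in time.

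Let $\Omega\subset\mathbb R^N$ be a bounded connected open set of class $C^2$, and put $Q=\Omega\times(0,T)$, $\Sigma=\partial\Omega\times(0,T)$. The state $y=y[u,g]$ solves
$$\partial_ty+Ay+f(y)=u\ \text{ in }Q,\qquad y=0\ \text{ on }\Sigma,\qquad y(0)=g, \tag{1.1}$$
and the control problem is
$$\min_{u\in\mathcal K}\ F(u,g):=\frac12\int_Q(y[u,g]-z_d)^2+\frac\alpha2\int_Qu^2. \tag{$\mathcal P_g$}$$
Its value is $\mathcal V(g)$ and its solution set is $\mathcal S_g$. The following assumptions hold throughout.

- **(H1)** $Ay=-\sum_{i,j}\partial_i(a_{ij}\partial_jy)+a_0y$ is uniformly elliptic, with $a_{ij}\in C^1(\overline\Omega)$ and $a_0\in L^\infty(\Omega)$.
- **(H2)** $f\in C^2(\mathbb R)$ and $f'$ is bounded.
- **(H3)** $\alpha>0$. For some finite $r>\max(2,1+N/2)$, $z_d\in L^r(Q)$ and $\mathcal K$ is a nonempty, closed, convex, bounded subset of $L^r(Q)$.

They contain the setting of Bergounioux & Merabet. The next assumption is used only where it is mentioned.

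- **(H4)** If $u_1,u_2\in\mathcal K$ and $0<\tau<T$, the control equal to $u_1$ before $\tau$ and to $u_2$ after $\tau$ belongs to $\mathcal K$.

It is the usual hypothesis of dynamic programming, and it holds for all constraints of the form $u(t)\in U(t)$.

The reference datum $\bar g$ always belongs to $L^\infty(\Omega)$. We improve the theorem of Bergounioux & Merabet in three ways.

1. **Its hypothesis is necessary.** For polyhedric $\mathcal K$ satisfying (H4), the expansion holds at $\bar g$ exactly when the optimal control is unique and satisfies the second order sufficient condition. Lower bounds on the second differences of $\mathcal V$ along finitely many fixed lines already force both properties (Theorem 5.3).
2. **The expansion extends to the largest possible space.** It holds for all perturbations $h\in H^{-1}(\Omega)$, with remainder $o(\|h\|_{H^{-1}}^2)$ and an explicit additional term (Theorem 5.2 and Proposition 5.1).
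3. **The second order condition can be dropped from the assumptions in three situations.**
   - If $\mathcal K$ is polyhedric, (H4) holds and $\mathcal S_{\bar g}$ is finite, the second order formula holds in an open dense set of directions, with the value $-\infty$ allowed (Theorem 5.1).
   - For constant bounds $u_a<0<u_b$, the full expansion holds at each intermediate point of each optimal trajectory (Corollary 5.1).
   - Under (H4), without polyhedricity, it holds at almost every datum in the Gaussian sense (Corollary 5.2).

Section 2 treats the state equation and a uniqueness property of forward-backward systems. Section 3 expands the cost functional and describes the degenerate directions. Sections 4 and 5 contain the first and second order analysis.

## 2. State equation properties

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L^2(Q)$, and $|\cdot|_\Omega$ and $(\cdot,\cdot)_\Omega$ for those of $L^2(\Omega)$. The norm of $H^{-1}=H^{-1}(\Omega)$ is $\|\cdot\|_{-1}$, and $\langle\cdot,\cdot\rangle$ is its pairing with $H^1_0=H^1_0(\Omega)$. All equations carry homogeneous Dirichlet conditions. Set
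$$W=H^1(0,T;L^2(\Omega))\cap L^2(0,T;H^2\cap H^1_0),\qquad W_T=\{\psi\in W\mid\psi(T)=0\}.$$

We use the following classical facts (Lions & Magenes, 1968). The space $W$ embeds continuously in $C([0,T];H_0^1)$ and compactly in $L^2(0,T;H^1_0)$. The trace $\psi\mapsto\psi(0)$ maps $W_T$ onto $H^1_0$. For $c\in L^\infty(Q)$, the operator $-\partial_t+A^*+c$ is an isomorphism from $W_T$ onto $L^2(Q)$, with bounds depending on $c$ only through $\|c\|_\infty$. The same holds for $\partial_t+A+c$ with zero initial value.

### 2.1. The state and the adjoint state

For $v\in L^2(Q)$ and $h\in H^{-1}$, the solution of $\partial_tz+Az+cz=v$, $z(0)=h$, is the unique $z\in L^2(Q)$ such that
$$(z,-\partial_t\psi+A^*\psi+c\psi)=(v,\psi)+\langle h,\psi(0)\rangle\qquad\forall\psi\in W_T. \tag{2.1}$$
The facts above give
$$\|z\|\le C(\|v\|+\|h\|_{-1}),\qquad \|h\|_{-1}\le C(\|z\|+\|v\|). \tag{2.2}$$
We understand (1.1) in this sense, with $c=0$ and $v=u-f(y)$. By the second estimate, only initial data in $H^{-1}$ can have finite cost. The adjoint state $p=p[u,g]\in W_T$ is defined by
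$$-\partial_tp+A^*p+f'(y[u,g])p=y[u,g]-z_d. \tag{2.3}$$

**PROPOSITION 2.1** *(i) For $(u,g)\in L^2(Q)\times H^{-1}$, equation (1.1) has a unique solution in $L^2(Q)$, and*
$$\|y[u,g]-y[u',g']\|\le C(\|u-u'\|+\|g-g'\|_{-1}). \tag{2.4}$$

*(ii) If $u_k\rightharpoonup u$ in $L^2(Q)$ and $g_k\to g$ in $H^{-1}$, then $y[u_k,g_k]\to y[u,g]$ in $L^2(Q)$.*

*(iii) If $u\in\mathcal K$ and $\|g\|_\infty\le R$, then $y[u,g]$ and $p[u,g]$ are bounded in $L^\infty(Q)$ by a constant $C_R$, and $p[u,g]\in C(\overline Q)$. If moreover $g\in C_0(\Omega)$, then $y[u,g]\in C(\overline Q)$.*

Proof. The difference of two solutions solves a linear equation with $\|c\|_\infty\le\|f'\|_\infty$. This gives uniqueness and (2.4). Existence is classical for $g\in L^2(\Omega)$ and follows in general by density.

In (ii) we may take $g_k=g$, by (2.4). Then $y[u_k,g]-y[u,g]$ is bounded in $W$, hence precompact in $L^2(Q)$, and every cluster point of $y[u_k,g]$ solves (1.1).

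For (iii), write $f(y)=f(0)+cy$ and apply the $L^\infty$ and Hölder estimates for linear equations with right-hand side in $L^r(Q)$ (Ladyzhenskaya, Solonnikov & Ural'tseva, 1968, Chapter III). ■

### 2.2. A uniqueness property of forward-backward systems

Fix any sequence $(e_i)$ whose span is dense in $H^{-1}$. The first step below adapts the weight method of Lions & Malgrange (1960).

**THEOREM 2.1** *For every $M>0$ there is an integer $n$ with the following property. Let $z,q\in W$ satisfy $z(0)=0$, $q(T)=0$ and*
$$|\partial_tz+Az|_\Omega^2+|\partial_tq-A^*q|_\Omega^2\le M\,(|z|_\Omega^2+|q|_\Omega^2)\quad\text{for a.e. }t. \tag{2.5}$$
*If $\langle e_i,q(0)\rangle=0$ for $i=1,\dots,n$, then $z=q=0$.*

Proof. **We first show that $q(0)=0$ implies $z=q=0$.** Let $A_0=-\frac12\sum\partial_i((a_{ij}+a_{ji})\partial_j\,\cdot)$. It is self-adjoint and positive, and $A-A_0$, $A^*-A_0$ are first order operators with bounded coefficients. Put
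$$X=(z,q),\qquad \mathbf A=\operatorname{diag}(A_0,-A_0),\qquad \mathcal E(X)=(A_0z,z)_\Omega+(A_0q,q)_\Omega.$$
By (2.5) and Poincaré's inequality, $|X'+\mathbf AX|^2_\Omega\le M_1\mathcal E(X)$ for some $M_1$.

Let $\beta=(2M_1+2)^2$ and $\phi(t)=\lambda e^{-\beta t}$, with $\lambda$ so large that $|\phi'|\ge1$ on $[0,T]$. Note that $\phi''=\beta|\phi'|$. Take a smooth $\zeta(t)$ with $\zeta=1$ on $[0,T-\delta]$ and $\zeta(T)=0$. The function $Y=e^\phi\zeta X$ vanishes at $0$ and at $T$. Expanding the square and integrating by parts, we get
$$\int_0^T|Y'+(\mathbf A-\phi')Y|_\Omega^2\,dt\ \ge\ \int_0^T\Big(|(\mathbf A-\phi')Y|_\Omega^2+\phi''|Y|_\Omega^2\Big)dt.$$
Moreover,
$$\mathcal E(Y)\le|\mathbf AY|_\Omega|Y|_\Omega\le|(\mathbf A-\phi')Y|_\Omega|Y|_\Omega+|\phi'||Y|^2_\Omega.$$
Since $\beta\ge4$ and $|\phi'|\ge1$, Young's inequality shows that the integrand on the right is at least $\sqrt\beta\,\mathcal E(Y)$. The integrand on the left equals $e^{2\phi}|(\partial_t+\mathbf A)(\zeta X)|^2_\Omega$, which is at most $2M_1\mathcal E(Y)+2e^{2\phi}\zeta'^2|X|_\Omega^2$. Therefore
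$$e^{2\phi(T-2\delta)}\int_0^{T-2\delta}\mathcal E(X)\,dt\le\int_0^T\mathcal E(Y)\,dt\le e^{2\phi(T-\delta)}\int_0^T\zeta'^2|X|_\Omega^2\,dt.$$
Letting $\lambda\to\infty$ and then $\delta\to0$ gives $X=0$.

**We now find $n$.** If no $n$ works, there are pairs $(z_n,q_n)$ satisfying the hypotheses for $n$, with $\|z_n\|^2+\|q_n\|^2=1$. By (2.5) they are bounded in $W\times W$. A subsequence converges weakly in this space and strongly in $L^2(Q)^2$, to a pair $(z,q)\neq0$. Integrated over any time interval, (2.5) passes to the limit by weak lower semicontinuity, so $(z,q)$ satisfies (2.5). Also $z(0)=0$ and $\langle e_i,q(0)\rangle=0$ for all $i$. This contradicts the first step. ■

## 3. The optimal control problem

**PROPOSITION 3.1** *For each $g\in H^{-1}$ the set $\mathcal S_g$ is nonempty, and $\mathcal V$ is locally Lipschitz on $H^{-1}$. If $g_k\to g$ in $H^{-1}$, $u_k\in\mathcal K$ and $F(u_k,g_k)-\mathcal V(g_k)\to0$, then a subsequence of $(u_k)$ converges in $L^2(Q)$ to an element of $\mathcal S_g$.*

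Proof. By (2.4), $F(u,\cdot)$ is Lipschitz on bounded sets, uniformly in $u\in\mathcal K$. Hence so is $\mathcal V$. The set $\mathcal K$ is weakly compact in $L^2(Q)$. If $u_k\rightharpoonup u$ along a subsequence, the states converge strongly, so $F(u,g)\le\lim F(u_k,g_k)=\mathcal V(g)$. Thus $u\in\mathcal S_g$ and $\|u_k\|\to\|u\|$. Existence follows by taking $g_k=g$. ■

### 3.1. Expansion of the cost functional

Fix $\bar g\in L^\infty(\Omega)$ and write $\pi(u)=p[u,\bar g](0)\in H^1_0$. Given $\bar u\in\mathcal K$, set
$$\bar y=y[\bar u,\bar g],\qquad\bar p=p[\bar u,\bar g],\qquad\bar\mu=\alpha\bar u+\bar p,\qquad m=1-\bar pf''(\bar y)\in L^\infty(Q).$$
The objects defined next also depend on $\bar u$.

Write the solution of (2.1) with $c=f'(\bar y)$ as $Zv+Eh$. Define $q_v\in W_T$ and $\Lambda$ by
$$-\partial_tq_v+A^*q_v+f'(\bar y)q_v=mZv,\qquad\Lambda v=q_v(0).$$
The operator $Z$ is compact on $L^2(Q)$. Hence $v\mapsto q_v$ and $\Lambda:L^2(Q)\to H^1_0$ are compact. The second variation is
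$$\mathcal H(v,h)=\alpha\|v\|^2+\int_Qm\,(Zv+Eh)^2.$$
Taking $\psi=q_v$ in (2.1) gives
$$\begin{aligned}\mathcal H(v,h)&=\mathcal H(v,0)+2\langle h,\Lambda v\rangle+\mathcal H(0,h),\\ \mathcal H(v+v',0)&=\mathcal H(v,0)+2(\alpha v+q_v,v')+\mathcal H(v',0).\end{aligned} \tag{3.1}$$
The form $\mathcal H(\cdot,0)$ is a Legendre form: it is weakly lower semicontinuous, and $v_k\rightharpoonup v$ together with $\mathcal H(v_k,0)\to\mathcal H(v,0)$ implies $v_k\to v$.

Omitting the variables $(x,t)$, put
$$\rho_1(s)=f(\bar y+s)-f(\bar y)-f'(\bar y)s,\qquad\rho_2(s)=\rho_1(s)-\tfrac12f''(\bar y)s^2.$$
Since $\bar y$ and $f'$ are bounded, there is a bounded nondecreasing function $\omega$ with $\omega(0+)=0$ such that
$$|\rho_1(s)|\le C\min(|s|,s^2),\qquad|\rho_2'(s)|\le\omega(|s|)\,|s|. \tag{3.2}$$
The *initial layer term* is
$$\mathcal B(h)=-\int_Q\bar p\,\rho_2(Eh),\qquad h\in H^{-1}. \tag{3.3}$$

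**LEMMA 3.1** *(i) As $\delta=\|v\|+\|h\|_{-1}\to0$,*
$$F(\bar u+v,\bar g+h)=F(\bar u,\bar g)+(\bar\mu,v)+\langle h,\bar p(0)\rangle+\tfrac12\mathcal H(v,h)+\mathcal B(h)+o(\delta^2). \tag{3.4}$$

*(ii) If $\|\bar g\|_\infty\le R$, then for all $u\in\mathcal K$ and $h\in H^{-1}$,*
$$|F(u,\bar g+h)-F(u,\bar g)-\langle h,\pi(u)\rangle|\le C_R\|h\|_{-1}^2. \tag{3.5}$$

*(iii) In $H^1_0$,*
$$\|\pi(\bar u+v)-\pi(\bar u)\|_{H^1_0}\le C\|v\|,\qquad\pi(\bar u+v)=\pi(\bar u)+\Lambda v+o(\|v\|). \tag{3.6}$$

*(iv) We have $|\mathcal B(h)|\le C\|h\|^2_{-1}$. If $h_k\to0$ in $H^{-1}$ and $(h_k/\varepsilon_k)$ is precompact in $H^{-1}$, then $\mathcal B(h_k)=o(\varepsilon_k^2)$.*

Proof. We use repeatedly the following consequence of dominated convergence.

$(*)$ If $(b_k)$ is bounded in $L^\infty(Q)$ and tends to $0$ in measure, and $(c_k)$ is precompact in $L^2(Q)$, then $\|b_kc_k\|\to0$.

Let $w=y[\bar u+v,\bar g+h]-\bar y$. Then $\|w\|\le C\delta$ and $w=Z(v-\rho_1(w))+Eh$. Testing this equation with $\bar p$ yields the exact identity
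$$F(\bar u+v,\bar g+h)-F(\bar u,\bar g)=(\bar\mu,v)+\langle h,\bar p(0)\rangle+\frac\alpha2\|v\|^2+\frac12\int_Qmw^2-\int_Q\bar p\,\rho_2(w). \tag{3.7}$$
For $v=0$ it gives (ii), since $\bar u\in\mathcal K$ is arbitrary and the constants are uniform by Proposition 2.1(iii).

(i) Consider a sequence with $\delta_k\to0$. By (3.2), $\rho_1(w_k)/\delta_k$ is bounded in $L^2(Q)$ and tends to $0$ in $L^1(Q)$. It therefore tends to $0$ weakly in $L^2(Q)$. Since $Z$ is compact,
$$w_k=Zv_k+Eh_k+o(\delta_k)\quad\text{in }L^2(Q), \tag{3.8}$$
and $c_k=(w_k-Eh_k)/\delta_k$ is precompact. Put $b_k=|w_k|+|Eh_k|$, so that $\|b_k\|\le C\delta_k$. By (3.2) and $(*)$,
$$\int_Q|\rho_2(w_k)-\rho_2(Eh_k)|\le\delta_k\|b_k\|\,\|\omega(b_k)c_k\|=o(\delta_k^2).$$
Inserting this estimate and (3.8) in (3.7) proves (3.4).

(iii) Take $h=0$ and $d=p[\bar u+v,\bar g]-\bar p$. Then
$$-\partial_td+A^*d+f'(\bar y+w)d=mw-\bar p\,\rho_2'(w).$$
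Thus $w$ and $d$ are $O(\|v\|)$ in $W$, which gives the first estimate. The function $d-q_v$ solves the adjoint equation with coefficient $f'(\bar y)$ and right-hand side
$$m(w-Zv)-\bar p\,\rho_2'(w)-\big(f'(\bar y+w)-f'(\bar y)\big)d.$$
This is $o(\|v\|)$ in $L^2(Q)$, by (3.8) and $(*)$.

(iv) We have $|\mathcal B(h)|\le C\int_Q\omega(|Eh|)|Eh|^2$. Apply (2.2) and $(*)$. ■

**REMARK 3.1** Formula (3.8) of Bergounioux & Merabet (2000) has the opposite sign in front of $p(0)$, which produces an extra term in their formula (3.9). Our identity (3.7) gives the correct expressions. Their second order condition is not affected.

### 3.2. Optimality conditions and degenerate directions

Let $\bar u\in\mathcal S_{\bar g}$. By (3.4),
$$(\bar\mu,u-\bar u)\ge0\qquad\forall u\in\mathcal K. \tag{3.9}$$
The critical cone is $\mathcal C(\bar u)=\overline{\mathbb R_+(\mathcal K-\bar u)}\cap\bar\mu^\perp$, with closure in $L^2(Q)$. We call $\mathcal K$ *polyhedric* if $\mathbb R_+(\mathcal K-\bar u)\cap\bar\mu^\perp$ is dense in $\mathcal C(\bar u)$ for every $\bar u\in\mathcal S_{\bar g}$. Sets defined by pointwise bounds have this property (Mignot, 1976; Haraux, 1977). The second order sufficient condition is
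$$\mathcal H(v,0)>0\qquad\forall v\in\mathcal C(\bar u)\setminus\{0\}. \tag{SSC}$$
By the Legendre property it is equivalent to coercivity on $\mathcal C(\bar u)$, which is condition (3.23) of Bergounioux & Merabet.

**DEFINITION 3.1** *The datum $\bar g$ is* regular *if there are $\bar u\in\mathcal K$ and $c>0$ such that*
$$F(u,\bar g)\ge F(\bar u,\bar g)+c\|u-\bar u\|^2\qquad\forall u\in\mathcal K.$$
*A sequence $u_k=\bar u+s_kv_k\in\mathcal K$ is* flat *at $\bar u\in\mathcal S_{\bar g}$ if*
$$s_k\to0^+,\qquad\|v_k\|=1,\qquad v_k\rightharpoonup v,\qquad F(u_k,\bar g)-\mathcal V(\bar g)=o(s_k^2).$$
*The set of all such limits $v$ is denoted by $\mathcal N(\bar u)$.*

**PROPOSITION 3.2** *Let $\bar u\in\mathcal S_{\bar g}$.*

*(i) We have $0\notin\mathcal N(\bar u)$. The datum $\bar g$ is regular if and only if $\mathcal S_{\bar g}=\{\bar u\}$ and $\mathcal N(\bar u)=\emptyset$.*

*(ii) If $\mathcal K$ is polyhedric, then $\mathcal H(\cdot,0)\ge0$ on $\mathcal C(\bar u)$, and*
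$$\mathcal N(\bar u)=\{v\in\mathcal C(\bar u)\mid\|v\|=1,\ \mathcal H(v,0)=0\}.$$
*This set is compact. In particular, $\bar g$ is regular if and only if the optimal control is unique and satisfies (SSC).*

Proof. (i) For a flat sequence, (3.4) gives
$$\frac2{s_k}(\bar\mu,v_k)+\mathcal H(v_k,0)\to0. \tag{3.10}$$
The first term is nonnegative, so $\alpha+\int_Qm(Zv)^2\le0$ and $v\neq0$.

Regularity clearly excludes a second solution and flat sequences. Conversely, let $\mathcal S_{\bar g}=\{\bar u\}$ and let $\bar g$ fail to be regular. Then there are $u_k\in\mathcal K$ with $F(u_k,\bar g)-\mathcal V(\bar g)<\|u_k-\bar u\|^2/k$. By Proposition 3.1, $u_k\to\bar u$, and a subsequence is flat.

(ii) For $v\in\mathbb R_+(\mathcal K-\bar u)\cap\bar\mu^\perp$, (3.4) and optimality give $\mathcal H(v,0)\ge0$. This extends to $\mathcal C(\bar u)$ by density.

For a flat sequence, (3.10) implies $(\bar\mu,v)=0$, so $v\in\mathcal C(\bar u)$. It also implies $\limsup\mathcal H(v_k,0)\le0\le\mathcal H(v,0)$. By the Legendre property, $\mathcal H(v,0)=0$ and $v_k\to v$, so $\|v\|=1$. The same argument shows that the set on the right is compact.

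Conversely, approximate an element of that set by unit vectors $v_k\in\mathbb R_+(\mathcal K-\bar u)\cap\bar\mu^\perp$. If $s_k\to0$ fast enough, $\bar u+s_kv_k$ is feasible, and it is flat by (3.4). ■

## 4. First order sensitivity results

For $h\in H^{-1}$, let $\mathcal S_{\bar g,h}$ be the set of minimizers of $\langle h,\pi(u)\rangle$ over the compact set $\mathcal S_{\bar g}$. If $u\in\mathcal S_{\bar g}$ and $u_h\in\mathcal S_{\bar g+h}$, then $F(u_h,\bar g+h)\le F(u,\bar g+h)$, and (3.5) gives
$$0\le F(u_h,\bar g)-\mathcal V(\bar g)\le\langle h,\pi(u)-\pi(u_h)\rangle+C\|h\|_{-1}^2. \tag{4.1}$$
Likewise,
$$\langle h,\pi(u_h)\rangle-C\|h\|_{-1}^2\le\mathcal V(\bar g+h)-\mathcal V(\bar g)\le\langle h,\pi(u)\rangle+C\|h\|^2_{-1}. \tag{4.2}$$

The first order formula in the next theorem is standard. What we need is the stability estimate, which allows degenerate directions.

**THEOREM 4.1** *For every $h\in H^{-1}$, the directional derivative of $\mathcal V$ is*
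$$\mathcal V'(\bar g;h)=\min_{u\in\mathcal S_{\bar g}}\langle h,\pi(u)\rangle.$$
*If $\varepsilon_k\to0^+$, $u_k\in\mathcal S_{\bar g+\varepsilon_kh}$ and $u_k\to\bar u$, then $\bar u\in\mathcal S_{\bar g,h}$. If in addition $\langle h,\Lambda v\rangle>0$ for all $v\in\mathcal N(\bar u)$, then $\|u_k-\bar u\|=O(\varepsilon_k)$.*

Proof. Apply (4.1) and (4.2) to $\varepsilon_kh$ and divide by $\varepsilon_k$. With Proposition 3.1 and the continuity of $\pi$, this proves the first two assertions.

Write $u_k=\bar u+s_kv_k$ with $\|v_k\|=1$. Suppose that $s_k/\varepsilon_k\to\infty$ and $v_k\rightharpoonup v$ along a subsequence. By (4.1) and (3.6),
$$0\le F(u_k,\bar g)-\mathcal V(\bar g)\le-\varepsilon_ks_k\big(\langle h,\Lambda v\rangle+o(1)\big).$$
Thus the sequence is flat and $\langle h,\Lambda v\rangle\le0$, a contradiction. ■

**THEOREM 4.2** *If $\bar g$ is regular, with optimal control $\bar u$, there is $L$ such that*
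$$\|u_h-\bar u\|\le L\|h\|_{-1}\qquad\forall h\in H^{-1},\ \forall u_h\in\mathcal S_{\bar g+h}. \tag{4.3}$$
*Whenever (4.3) holds,*
$$|\mathcal V(\bar g+h)-\mathcal V(\bar g)-\langle h,\bar p(0)\rangle|\le C\|h\|_{-1}^2\qquad\forall h\in H^{-1}. \tag{4.4}$$

Proof. By (4.1) and (3.6), $c\|u_h-\bar u\|^2\le C\|h\|_{-1}\|u_h-\bar u\|+C\|h\|_{-1}^2$. This gives (4.3). Estimate (4.4) follows from (4.2), (3.6) and (4.3). ■

The next theorem is the key to the converse. It shows that any failure of regularity can be detected in the initial value of an adjoint state. Polyhedricity is not assumed.

**THEOREM 4.3** *Assume (H4). For each $R>0$ there is an integer $n=n(R)$ with the following property. Let $\|\bar g\|_\infty\le R$, and let $\xi$ be either*

- *$\pi(u_1)-\pi(u_2)$, with distinct $u_1,u_2\in\mathcal S_{\bar g}$, or*
- *$\Lambda v$, with $\bar u\in\mathcal S_{\bar g}$ and $v\in\mathcal N(\bar u)$.*

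*Then $\langle e_i,\xi\rangle\ne0$ for some $i\le n$. In particular, $\xi\neq0$.*

Proof. Let $\chi$ be the characteristic function of a time interval. By (H4), $\chi u+(1-\chi)u'\in\mathcal K$ whenever $u,u'\in\mathcal K$.

**First case.** Let $y_j,p_j$ be the state and adjoint state of $u_j$. Put $v=u_1-u_2$, $z=y_1-y_2$ and $q=p_1-p_2$. Test (3.9) at $u_1$ with $u_1-\chi v$, and at $u_2$ with $u_2+\chi v$. Adding the two inequalities gives
$$(\alpha v+q,\chi v)\le0. \tag{4.5}$$
Moreover,
$$\partial_tz+Az=v-(f(y_1)-f(y_2)),\qquad-\partial_tq+A^*q=z-f'(y_1)q-(f'(y_1)-f'(y_2))p_2.$$

**Second case.** Let $\bar u+s_kv_k$ be a flat sequence with limit $v$. Put $z=Zv$ and $q=q_v$. We show that (4.5) holds again.

The control $\bar u+s_k\chi v_k$ is feasible, so $(\bar\mu,\chi v_k)\ge0$. For $0<\theta<1$, the control $\bar u+s_k(1-\theta\chi)v_k$ is feasible by (H4) and convexity. Optimality of $\bar u$, together with (3.4), (3.1) and (3.10), gives
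$$\begin{aligned}0&\le\frac2{s_k}\big(\bar\mu,(1-\theta\chi)v_k\big)+\mathcal H\big((1-\theta\chi)v_k,0\big)+o(1)\\&\le-2\theta\,(\alpha v_k+q_{v_k},\chi v_k)+C\theta^2+o(1).\end{aligned}$$
Now $q_{v_k}\to q$ strongly and $\|\chi v\|\le\liminf\|\chi v_k\|$. Letting $k\to\infty$ and then $\theta\to0$, we obtain (4.5).

**Conclusion.** In both cases (4.5) holds for every interval. By Lebesgue differentiation,
$$\alpha|v(t)|_\Omega\le|q(t)|_\Omega\quad\text{for a.e. }t.$$
Since $v\ne0$, we have $q\ne0$. The equations for $z$ and $q$, with Proposition 2.1(iii), now give (2.5) with a constant $M$ depending only on $R$ and the data. Finally, $z,q\in W$, $z(0)=0$, $q(T)=0$ and $q(0)=\xi$. Theorem 2.1 applies. ■

## 5. Second order sensitivity analysis

We set
$$\mathcal V''(\bar g;h)=\lim_{\varepsilon\to0^+}\frac2{\varepsilon^2}\Big(\mathcal V(\bar g+\varepsilon h)-\mathcal V(\bar g)-\varepsilon\mathcal V'(\bar g;h)\Big) \tag{5.1}$$
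whenever the limit exists, possibly as $-\infty$. The quotient is bounded above by (4.2).

### 5.1. The auxiliary quadratic problem without a second order condition

For $\bar u\in\mathcal S_{\bar g}$ and $h\in H^{-1}$, consider
$$\mathsf V(\bar u,h)=\inf\{\mathcal H(v,h)\mid v\in\mathcal C(\bar u)\}. \tag{$\mathcal Q_{\bar u,h}$}$$
For polyhedric $\mathcal K$, put $\sigma(\bar u,h)=\min_{v\in\mathcal N(\bar u)}\langle h,\Lambda v\rangle$. Thus $\sigma(\bar u,h)=+\infty$ when $\bar u$ satisfies (SSC).

**THEOREM 5.1** *Let $\mathcal K$ be polyhedric, and let $h\in H^{-1}$ satisfy $\sigma(\bar u,h)\neq0$ for all $\bar u\in\mathcal S_{\bar g,h}$. Then*
$$\mathcal V''(\bar g;h)=\inf_{\bar u\in\mathcal S_{\bar g,h}}\mathsf V(\bar u,h). \tag{5.2}$$
*This value is finite if and only if all these numbers $\sigma(\bar u,h)$ are positive. If (H4) holds and $\mathcal S_{\bar g}$ is finite, then (5.2) holds for all $h$ in an open dense subset of $H^{-1}$.*

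Proof. **Upper estimate.** Let $\bar u\in\mathcal S_{\bar g,h}$ and $v\in\mathbb R_+(\mathcal K-\bar u)\cap\bar\mu^\perp$. Use $\bar u+\varepsilon v$ as a competitor. By Lemma 3.1(i) and (iv), the upper limit in (5.1) is at most $\mathcal H(v,h)$. By polyhedricity it is at most $\mathsf V(\bar u,h)$.

If $\sigma(\bar u,h)<0$, choose $v\in\mathcal N(\bar u)$ with $\langle h,\Lambda v\rangle<0$. Then $\mathcal H(\lambda v,h)=2\lambda\langle h,\Lambda v\rangle+\mathcal H(0,h)\to-\infty$ as $\lambda\to\infty$. Both sides of (5.2) equal $-\infty$.

**Lower estimate.** Suppose now that all the numbers $\sigma(\bar u,h)$ are positive. Let $(\varepsilon_k)$ realize the lower limit in (5.1), and take $u_k\in\mathcal S_{\bar g+\varepsilon_kh}$. By Proposition 3.1 and Theorem 4.1, we may assume that $u_k\to\bar u\in\mathcal S_{\bar g,h}$ and $v_k=(u_k-\bar u)/\varepsilon_k\rightharpoonup v$. The quotient in (5.1) equals
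$$\frac2{\varepsilon_k}(\bar\mu,v_k)+\mathcal H(v_k,h)+o(1).$$
It is bounded above and its first term is nonnegative, so $v\in\mathcal C(\bar u)$. Its lower limit is therefore at least $\mathcal H(v,h)$, which is finite and not less than $\mathsf V(\bar u,h)$.

**Exceptional directions.** If $\mathcal N(\bar u)\neq\emptyset$, the function $\sigma(\bar u,\cdot)$ is continuous. At any of its zeros $h$ there is $v\in\mathcal N(\bar u)$ with $\langle h,\Lambda v\rangle=0$. Under (H4), $\Lambda v\ne0$ by Theorem 4.3, so $\sigma(\bar u,\cdot)$ takes negative values arbitrarily near $h$. Its zero set is thus closed and nowhere dense, and so is a finite union of such sets. ■

### 5.2. A uniform expansion in $H^{-1}(\Omega)$

**THEOREM 5.2** *Let $\bar g$ be regular, with optimal control $\bar u$.*

*(i) Suppose that $\mathcal V''(\bar g;h)$ exists for all $h$ in a dense subspace $D$ of $H^{-1}$. Then it exists for every $h\in H^{-1}$, it is finite and continuous in $h$, and as $\|h\|_{-1}\to0$,*
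$$\mathcal V(\bar g+h)=\mathcal V(\bar g)+\langle h,\bar p(0)\rangle+\tfrac12\mathcal V''(\bar g;h)+\mathcal B(h)+o(\|h\|_{-1}^2). \tag{5.3}$$

*(ii) If $\mathcal K$ is polyhedric, then (5.3) holds with $\mathcal V''(\bar g;h)=\mathsf V(\bar u,h)$. Moreover, let $\varepsilon_k\to0^+$, $\eta_k\rightharpoonup\eta$ in $H^{-1}$ and $u_k\in\mathcal S_{\bar g+\varepsilon_k\eta_k}$. Then $(u_k-\bar u)/\varepsilon_k$ is precompact in $L^2(Q)$, and its cluster points solve $(\mathcal Q_{\bar u,\eta})$.*

Proof. (i) Let $B$ be the closed unit ball of $H^{-1}$, and take $L$ from (4.3). For $\eta\in B$ define
$$\Psi_\varepsilon(\eta)=\inf\Big\{\frac2\varepsilon(\bar\mu,v)+\mathcal H(v,0)+2\langle\eta,\Lambda v\rangle\ \Big|\ \bar u+\varepsilon v\in\mathcal K,\ \|v\|\le L\Big\}.$$
By (4.3), (3.4) and (3.1), uniformly in $\eta\in B$,
$$\mathcal V(\bar g+\varepsilon\eta)=\mathcal V(\bar g)+\varepsilon\langle\eta,\bar p(0)\rangle+\frac{\varepsilon^2}2\big(\Psi_\varepsilon(\eta)+\mathcal H(0,\eta)\big)+\mathcal B(\varepsilon\eta)+o(\varepsilon^2). \tag{5.4}$$
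The functions $\Psi_\varepsilon$ are uniformly bounded, by (3.9) and the choice $v=0$. They satisfy
$$|\Psi_\varepsilon(\eta)-\Psi_\varepsilon(\eta')|\le2L\|\Lambda^*(\eta-\eta')\|.$$
By hypothesis, (5.4) and Lemma 3.1(iv), they converge pointwise on $B\cap D$.

Since $\Lambda^*:H^{-1}\to L^2(Q)$ is compact, $B$ is totally bounded for the seminorm $\|\Lambda^*\cdot\|$, and $B\cap D$ is dense in it. Hence $\Psi_\varepsilon$ converges uniformly on $B$. Its limit $\Psi$ obeys the same Lipschitz bound. By (5.4), $\mathcal V''(\bar g;\cdot)=\Psi+\mathcal H(0,\cdot)$ on $B$. Positive homogeneity of degree two extends existence and continuity to $H^{-1}$. Taking $\varepsilon=\|h\|_{-1}$ in (5.4) gives (5.3).

(ii) Since $\mathcal N(\bar u)=\emptyset$, Theorem 5.1 applies to every $h$. This gives the first assertion, and
$$\Psi(\eta)=\inf_{v\in\mathcal C(\bar u)}\big(\mathcal H(v,0)+2\langle\eta,\Lambda v\rangle\big).$$
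After multiplying $\varepsilon_k$ by a constant, we may assume $\eta_k\in B$. The sequence $v_k=(u_k-\bar u)/\varepsilon_k$ is bounded by $L$. Let $v_k\rightharpoonup v$ along a subsequence. By (3.4), (5.4) and the convergence $\Lambda^*\eta_k\to\Lambda^*\eta$,
$$\frac2{\varepsilon_k}(\bar\mu,v_k)+\mathcal H(v_k,0)+2\langle\eta_k,\Lambda v_k\rangle\to\Psi(\eta).$$
As before, $v\in\mathcal C(\bar u)$. Also $\langle\eta_k,\Lambda v_k\rangle\to\langle\eta,\Lambda v\rangle$, so
$$\limsup\mathcal H(v_k,0)\le\Psi(\eta)-2\langle\eta,\Lambda v\rangle\le\mathcal H(v,0).$$
By the Legendre property, both inequalities are equalities and $v_k\to v$. Thus $v$ solves $(\mathcal Q_{\bar u,\eta})$. ■

**REMARK 5.1** Let $X$ be a normed space compactly embedded in $H^{-1}$, such as $L^2(\Omega)$ or $H^{-s}(\Omega)$ with $0<s<1$. By Lemma 3.1(iv), $\mathcal B(h)=o(\|h\|_X^2)$ as $\|h\|_{-1}\to0$. With $X=L^2(\Omega)$ we obtain the conclusions of Bergounioux & Merabet (2000, Theorem 5.3) for data converging only weakly in $L^2(\Omega)$.

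Their theorem does not assume uniqueness, but concerns a limit $\bar u$ of optimal controls $u_k$ at which (SSC) holds. To recover it, intersect $\mathcal K$ with a small closed $L^2$ ball around $\bar u$. This makes $\bar g$ regular and changes neither the cones at $\bar u$ nor, for large $k$, the optimal values. Theorem 5.2 applies because it does not use (H4).

In the $H^{-1}$ norm itself, the layer term is needed.

**PROPOSITION 5.1** *Let $\bar g\in C_0(\Omega)$ and suppose that $\bar p(0)f''(\bar g)\not\equiv0$. Then $\mathcal B(h)$ is not $o(\|h\|_{-1}^2)$. Consequently, if (5.3) holds, no function positively homogeneous of degree two can replace $\frac12\mathcal V''(\bar g;\cdot)+\mathcal B$ in it.*

Proof. The function $b=\bar pf''(\bar y)$ is continuous on $\overline Q$, and $b(x_0,0)\ne0$ for some $x_0\in\Omega$. Choose $\eta_k\in C_c^\infty(\Omega)$, orthonormal in $H^{-1}$, with supports shrinking to $x_0$. Then $z_k=E\eta_k\rightharpoonup0$, and $\|z_k\|\ge c>0$ by (2.2).

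Let $P=-\partial_t+A^*+f'(\bar y)$, and let $\zeta\in C^\infty(\overline Q)$ vanish near $(x_0,0)$. For large $k$, testing (2.1) with $\zeta\psi$ gives
$$(\zeta z_k,P\psi)=-(z_k,[P,\zeta]\psi)\qquad\forall\psi\in W_T.$$
The commutator is of first order in $x$, hence compact from $W_T$ to $L^2(Q)$. Therefore $\|\zeta z_k\|\to0$. It follows that $\|z_k\|_{L^1(Q)}\to0$ and $\int_Qbz_k^2=b(x_0,0)\|z_k\|^2+o(1)$.

For fixed $\varepsilon>0$,
$$\mathcal B(\varepsilon\eta_k)=\frac{\varepsilon^2}2\int_Qbz_k^2-\int_Q\bar p\,\rho_1(\varepsilon z_k),$$
and the last integral tends to $0$ by (3.2). Hence $\liminf_k|\mathcal B(\varepsilon\eta_k)|\ge\frac12c^2|b(x_0,0)|\,\varepsilon^2$, which proves the first assertion. Restriction to rays shows that a homogeneous replacement would have to equal $\frac12\mathcal V''(\bar g;\cdot)$, which proves the second. ■

### 5.3. Necessity of the second order condition

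We can now prove the main theorem. Write
$$\Delta_\varepsilon(h)=\frac{\mathcal V(\bar g+\varepsilon h)+\mathcal V(\bar g-\varepsilon h)-2\mathcal V(\bar g)}{\varepsilon^2}.$$

**THEOREM 5.3** *Assume (H1)–(H4). Let $R>0$, let $n=n(R)$ be given by Theorem 4.3, and let $\|\bar g\|_\infty\le R$. The following statements are equivalent.*

*(a) The datum $\bar g$ is regular.*

*(b) The Lipschitz estimate (4.3) holds for some $\bar u\in\mathcal S_{\bar g}$.*

*(c) The estimate (4.4) holds for some $\bar u\in\mathcal S_{\bar g}$.*

*(d) $\liminf_{\varepsilon\to0^+}\Delta_\varepsilon(e_i)>-\infty$ for $i=1,\dots,n$.*

*If $\mathcal K$ is polyhedric, they are also equivalent to each of the following.*

*(e) Problem $(\mathcal P_{\bar g})$ has a unique solution, and this solution satisfies (SSC).*

*(f) For some $\bar u\in\mathcal S_{\bar g}$, the function $\mathsf V(\bar u,\cdot)$ is finite and, as $h\to0$ in $H^{-1}$,*
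$$\mathcal V(\bar g+h)=\mathcal V(\bar g)+\langle h,\bar p(0)\rangle+\tfrac12\mathsf V(\bar u,h)+\mathcal B(h)+o(\|h\|_{-1}^2).$$

*If (a) fails, there is $\xi\in H^1_0\setminus\{0\}$ such that*
$$\liminf_{\varepsilon\to0^+}\Delta_\varepsilon(h)=-\infty\quad\text{whenever }\langle h,\xi\rangle\ne0. \tag{5.5}$$

Proof. Theorem 4.2 gives (a) ⇒ (b) ⇒ (c), and (c) ⇒ (d) is immediate. In the polyhedric case, (a) ⇔ (e) is Proposition 3.2 and (a) ⇒ (f) is Theorem 5.2. The implication (f) ⇒ (d) follows from Lemma 3.1(iv).

It remains to assume that (a) fails and to prove (5.5) for a vector $\xi$ of one of the two kinds in Theorem 4.3. That theorem then shows that $\xi\neq0$ and that (d) fails. For any $u_1,u_2\in\mathcal K$, (3.5) gives
$$\Delta_\varepsilon(h)\le\frac{F(u_1,\bar g)+F(u_2,\bar g)-2\mathcal V(\bar g)}{\varepsilon^2}+\frac{\langle h,\pi(u_1)-\pi(u_2)\rangle}\varepsilon+C\|h\|_{-1}^2. \tag{5.6}$$
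Since $\Delta_\varepsilon$ is even in $h$, it suffices to consider $\langle h,\xi\rangle<0$.

If there are two distinct optimal controls $u_1,u_2$, take $\xi=\pi(u_1)-\pi(u_2)$. Then (5.6) gives $\Delta_\varepsilon(h)\to-\infty$.

Otherwise, Proposition 3.2 provides a flat sequence $\bar u+s_kv_k$ with limit $v$. Take $\xi=\Lambda v$. For fixed $\theta>0$, apply (5.6) with $u_1=\bar u+s_kv_k$, $u_2=\bar u$ and $\varepsilon=\theta s_k$. The first term tends to $0$ by flatness, and (3.6) gives
$$\limsup_k\Delta_{\theta s_k}(h)\le\frac{\langle h,\xi\rangle}\theta+C\|h\|_{-1}^2.$$
Since $\theta>0$ is arbitrary, (5.5) follows. ■

### 5.4. Two consequences

The first consequence is an analogue, with control constraints, of Jacobi's theorem that a minimizer has no interior conjugate point. We use the unique continuation theorem of Saut & Scheurer (1987, Theorem 1.1) in the following form. Suppose that $c\in L^\infty$ and that $q\in W$ solves $-\partial_tq+A^*q+cq=0$ in $\Omega\times(0,\tau)$. If $q$ vanishes on $\Omega_0\times(0,\tau)$ for a nonempty open set $\Omega_0\subset\Omega$, then $q=0$ in $\Omega\times(0,\tau)$.

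**COROLLARY 5.1** *Let $\mathcal K=\{u\mid u_a\le u\le u_b\}$, with constants $u_a<0<u_b$. Let $\bar g\in L^\infty(\Omega)$, $\bar u\in\mathcal S_{\bar g}$ and $0<\tau<T$ be arbitrary. Then the problem on $(\tau,T)$ with initial datum $\bar y(\tau)$ has a unique solution, which satisfies (SSC). Its value function has the expansion of Theorem 5.3(f) at $\bar y(\tau)$.*

Proof. We have $\bar u=\operatorname{Proj}_{[u_a,u_b]}(-\bar p/\alpha)$, and $\bar p\in C(\overline Q)$ vanishes on $\Sigma$. Hence there is a nonempty open set $\Omega_0$ near $\partial\Omega$ such that $u_a<\bar u<u_b$ and $\bar\mu=0$ on $\Omega_0\times(0,T)$.

The restriction of $\bar u$ solves the problem on $(\tau,T)$. Take any solution of that problem and extend it by $\bar u$ on $(0,\tau)$. The result $\hat u$ belongs to $\mathcal S_{\bar g}$. Before $\tau$ the two states coincide, so $p[\hat u,\bar g]-\bar p$ solves the homogeneous adjoint equation there. By the projection formula it vanishes on $\Omega_0\times(0,\tau)$. Unique continuation gives $\pi(\hat u)=\pi(\bar u)$, and Theorem 4.3 gives $\hat u=\bar u$.

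Suppose that (SSC) fails on $(\tau,T)$. By Proposition 3.2 there is a critical unit direction $v$ with zero second variation. The critical cones are defined by pointwise sign conditions, so the extension of $v$ by zero belongs to $\mathcal C(\bar u)$. It satisfies $Zv=0$ before $\tau$ and $\mathcal H(v,0)=0$. Hence $v\in\mathcal N(\bar u)$, and $v$ minimizes $\mathcal H(\cdot,0)$ on $\mathcal C(\bar u)$.

Adding to $v$ any $L^2$ function supported in $\Omega_0\times(0,\tau)$ keeps it in $\mathcal C(\bar u)$. By (3.1), $q_v=-\alpha v=0$ on that set. Unique continuation gives $\Lambda v=0$, contrary to Theorem 4.3. Since $\bar y(\tau)\in L^\infty(\Omega)$, Theorem 5.3 applies on $(\tau,T)$. ■

The second consequence requires neither polyhedricity nor a second order condition.

**COROLLARY 5.2** *Assume (H4). Let $X$ be a separable Banach space, continuously embedded in $L^\infty(\Omega)$ and dense in $H^{-1}$, for instance $W_0^{1,p}(\Omega)$ with $\max(N,1)<p<\infty$. Let $\gamma$ be a Gaussian measure on $X$ with full support. For $\gamma$-almost every $\bar g$, the datum $\bar g$ is regular, $\mathcal V''(\bar g;\cdot)$ is a continuous quadratic form on $H^{-1}$, and (5.3) holds.*

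Proof. The Cameron–Martin space of $\gamma$ is dense in $X$, and translations by its elements preserve $\gamma$-null sets (Bogachev, 1998). Choose the $e_i$ in this space, with span $D$ dense in $X$, and put $X_j=\operatorname{span}(e_1,\dots,e_j)$.

Let $G_j$ be the set of $g\in X$ such that $x\mapsto\mathcal V(g+x)$, $x\in X_j$, has no second order Taylor polynomial at $0$. The pairs formed by a datum and its Taylor polynomial make up a Borel set, and the polynomial is unique. Hence $G_j$ is Borel, by the Lusin–Souslin theorem.

By (4.2), $\mathcal V$ is locally semiconcave on each translate of $X_j$. By Alexandrov's theorem, $G_j$ meets each translate in a Lebesgue null set. Fubini's theorem gives $\int_{X_j}\gamma(G_j-x)\,dx=0$. Thus some translate of $G_j$ by an element of $X_j$ is $\gamma$-null, and so $\gamma(G_j)=0$.

If $\bar g\notin\bigcup_jG_j$, then Theorem 5.3(d) holds, so $\bar g$ is regular. Also $\mathcal V''(\bar g;\cdot)$ exists on $D$ and is a quadratic form there. Theorem 5.2(i) gives (5.3) and continuity, so $\mathcal V''(\bar g;\cdot)$ is a quadratic form on $H^{-1}$. ■

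## References

BERGOUNIOUX, M. and MERABET, N. (2000) Sensitivity analysis for optimal control of problems governed by semilinear parabolic equations. *Control and Cybernetics*, **29**, 4.

BOGACHEV, V.I. (1998) *Gaussian Measures.* American Mathematical Society, Providence.

BONNANS, J.F. (1998) Second order analysis for control constrained optimal control problems of semilinear elliptic systems. *Applied Mathematics and Optimization*, **38**, 303–325.

BRIANI, A. and CARDALIAGUET, P. (2018) Stable solutions in potential mean field game systems. *Nonlinear Differential Equations and Applications*, **25**.

CANNARSA, P. and FRANKOWSKA, H. (2013) Local regularity of the value function in optimal control. *Systems & Control Letters*, **62**, 791–794.

CANNARSA, P. and SINESTRARI, C. (2004) *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control.* Birkhäuser, Boston.

CARDALIAGUET, P. and SOUGANIDIS, P.E. (2023) Regularity of the value function and quantitative propagation of chaos for mean field control problems. *Nonlinear Differential Equations and Applications*, **30**; arXiv:2204.01314.

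CASAS, E., KUNISCH, K. and TRÖLTZSCH, F. (preprint) On the value function for optimal control of semilinear parabolic equations.

CASAS, E. and TRÖLTZSCH, F. (2022) Stability for semilinear parabolic optimal control problems with respect to initial data. *Applied Mathematics and Optimization*, **86**.

CHRISTOF, C. and WACHSMUTH, G. (2020) Differential sensitivity analysis of variational inequalities with locally Lipschitz continuous solution operators. *Applied Mathematics and Optimization*, **81**, 23–62.

DOMÍNGUEZ CORELLA, A., JORK, N. and VOLKWEIN, S. (2024) Differentiability of the value function in control-constrained parabolic problems. arXiv:2412.20310.

HARAUX, A. (1977) How to differentiate the projection on a convex set in Hilbert space. Some applications to variational inequalities. *Journal of the Mathematical Society of Japan*, **29**, 615–631.

KUNISCH, K. and PRIYASAD, B. (2021) Differentiability of the value function of semilinear parabolic infinite time horizon optimal control problems on $L^2(\Omega)$ under control constraints. arXiv:2108.12888.

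LADYZHENSKAYA, O.A., SOLONNIKOV, V.A. and URAL'TSEVA, N.N. (1968) *Linear and Quasilinear Equations of Parabolic Type.* American Mathematical Society, Providence.

LIONS, J.L. and MAGENES, E. (1968) *Problèmes aux limites non homogènes et applications.* Dunod, Paris.

LIONS, J.L. and MALGRANGE, B. (1960) Sur l'unicité rétrograde dans les problèmes mixtes paraboliques. *Mathematica Scandinavica*, **8**, 277–286.

MALANOWSKI, K. (2002) Sensitivity analysis for parametric optimal control of semilinear parabolic equations. *Journal of Convex Analysis*, **9**, 543–561.

MALANOWSKI, K. and TRÖLTZSCH, F. (1999) Lipschitz stability of solutions to parametric optimal control problems for parabolic equations. *Zeitschrift für Analysis und ihre Anwendungen*, **18**, 469–489.

MIGNOT, F. (1976) Contrôle dans les inéquations variationnelles elliptiques. *Journal of Functional Analysis*, **22**, 130–185.

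SAUT, J.C. and SCHEURER, B. (1987) Unique continuation for some evolution equations. *Journal of Differential Equations*, **66**, 118–139.
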